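# Modes of the Marginals of a Multivariate von Mises Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributions of many angles, such as those arising in structural biology, are usually inspected through projections, and a projection can show peaks where the distribution has none. We ask whether a unimodal multivariate von Mises (sine) distribution can look multimodal in this way, and prove that it cannot. All of its marginals, of every dimension, are unimodal, and they stay so under smoothing with von Mises or wrapped Cauchy kernels. The result is sharp: arbitrarily close to the unimodal parameter range there are distributions with exactly two modes for which a single angle has as many modes as we please. We also show that, under positive dependence, a single angle has at most two modes.

## 1 Introduction

The conformation of a macromolecule is commonly recorded as a list of torsion angles, so that a population of conformations is a distribution on a torus. When there are more than two angles, one looks at this distribution through histograms and pairwise scatter plots, often after kernel smoothing (Di Marzio et al., 2011). Peaks in these plots are read as conformational states. For this reading to be safe, a single state should not produce several peaks.

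A standard model for a single state is the multivariate von Mises distribution of Mardia et al. (2008), used as a mixture component by Mardia et al. (2012). Mardia and Voss (2014) gave a criterion for it to be unimodal. They also observed, in an example violating their criterion, that scatter plots show dense regions which are caused by the projection alone. This raises the question of whether such artefacts can occur for a unimodal distribution.

For two angles the answer is no. Singh et al. (2002) computed the marginals, showed that they have one or two modes, and determined when each case occurs. Their condition can be compared with the one for the joint density in Mardia et al. (2007). For more angles the family is not closed under marginalisation, and no general closed form for the marginals is available. Mardia et al. (2008) examined their shape in a special case, but we know of no general result.

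The distribution $\mathrm{MVM}(\mu,\kappa,\Lambda)$ on the torus $\mathbb T^p$ is the shift by $\mu$ of the distribution with density

$$
\varphi(\theta)\propto \exp f(\theta),\qquad f(\theta)=\kappa^\top c+\tfrac12 s^\top\Lambda s, \tag{1}
$$

where $c_i=\cos\theta_i$ and $s_i=\sin\theta_i$. Here $\kappa_i\ge0$, and $\Lambda=(\lambda_{ij})$ is symmetric with zero diagonal. We take $\mu=0$ throughout and write $K=\operatorname{diag}(\kappa_1,\dots,\kappa_p)$ and $P=K-\Lambda$. A *mode* is a local maximum, strict or not, and a density is *unimodal* if it has exactly one mode. We will see that $\varphi$ is unimodal if and only if

$$
\kappa_1,\dots,\kappa_p>0\quad\text{and}\quad P\text{ is positive semi-definite}. \tag{2}
$$

Apart from the case of singular $P$, this criterion is due to Mardia and Voss (2014).

In section 2 we prove our main result: under (2), every marginal is unimodal, with or without smoothing. In section 3 we show that nothing similar holds for two modes. Every von Mises density with positive concentrations is a limit of marginals of bimodal ones, and the number of spurious modes is unbounded as soon as (2) is relaxed. Finally, in section 4, we extend the classification of Singh et al. (2002) to all dimensions when the $\lambda_{ij}$ are non-negative.

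The main result resembles the theorem of Prékopa (1973) that log-concavity is inherited by marginals. That theorem does not apply here, since neither the angles nor their sines have a log-concave law. As in Brascamp and Lieb (1976), we reduce the problem to a variance inequality, and we pass from one angle to many by the method of Helffer (1998) and Ledoux (2001). Recent inequalities for related spin systems restrict either the whole spectrum of the interaction matrix (Bauerschmidt and Bodineau, 2019) or the matrix of its absolute values (Leake and Li, 2026). Condition (2), in contrast, allows $K^{-1/2}\Lambda K^{-1/2}$ to have eigenvalues as low as $1-p$. To cover this whole range we need a one-dimensional inequality with no loss in the constant, which is given in lemma 2.

## 2 High Concentration

In this section we show that projection and smoothing preserve unimodality.

We first check that (2) is necessary for $\varphi$ to be unimodal. A unique mode is fixed by the symmetry $\theta\mapsto-\theta$, so it has $s=0$. If $\kappa_i=0$, the symmetry $\theta_i\mapsto\pi-\theta_i$ would produce a second mode. Hence all $\kappa_i$ are positive and the mode, being the global maximum, is $0$. The Hessian of $f$ at this point is $-P$, which gives (2).

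For use below we collect some facts about the modified Bessel functions $I_0$ and $I_1$. The univariate von Mises distribution $\mathrm{VM}(0,r)$ has mean cosine $A(r)=I_1(r)/I_0(r)<1$. With $j_1,j_2,\dots$ denoting the positive zeros of the Bessel function $J_0$, we have

$$
I_0(r)=\prod_k\Bigl(1+\frac{r^2}{j_k^2}\Bigr),\qquad \frac{A(r)}{r}=\sum_k\frac{2}{r^2+j_k^2}. \tag{3}
$$

From $I_0'=I_1$ and $(tI_1)'=tI_0$ we get, for every $x\in\mathbb R$,

$$
\frac{d}{dt}\Bigl(t\bigl(xI_0(t)-I_1(t)\bigr)e^{tx}\Bigr)=\bigl(x-t(1-x^2)\bigr)I_0(t)e^{tx}. \tag{4}
$$

**Lemma 1.** *Let $r>0$ and*

$$
B(\xi)=\sin\xi\int_0^r\frac{I_0(t)}{I_0(r)}\,e^{-(r-t)\cos\xi}\,dt .
$$

*Then the following statements hold:*

1. $\bigl(B(\xi)e^{r\cos\xi}\bigr)'=r\bigl(\cos\xi-A(r)\bigr)e^{r\cos\xi}$.
2. $|B(\xi)|\le 2r|\sin\xi|$.
3. $\sqrt{1+B(\xi)^2}\le 1/\cos^2(\xi/2)$ *for* $|\xi|<\pi$.

*Proof.* The first statement follows by differentiating under the integral and using (4) with $x=\cos\xi$. For $x=-1$, equation (4) gives

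$$
\int_0^r\frac{e^{-t}I_0(t)}{e^{-r}I_0(r)}\,dt=r\bigl(1+A(r)\bigr). \tag{5}
$$

Since $\cos\xi\ge-1$, this proves the second statement.

For the third statement we may assume $\xi\ne0$. Put $m=1+\cos\xi\in(0,2)$. Then $B(\xi)=R(r)\tan(\xi/2)$, where

$$
R(r)=\int_0^r m e^{-m(r-t)}\,\frac{e^{-t}I_0(t)}{e^{-r}I_0(r)}\,dt .
$$

The first factor of the integrand increases in $t$ and the second decreases. Chebyshev's integral inequality and (5) therefore give $R\le1+A$. As a function of $r$, we also have

$$
R(0)=0,\qquad R'=m-(m-1+A)R .
$$

We claim that $R^2<1+2/m$ for all $r$. Otherwise, consider the first $r$ at which equality holds. There $R>1$ and $R'\ge0$, so

$$
m(R-1)\le(1-A)R\le(2-R)R<1 .
$$

These inequalities imply

$$
R^2\le 2+(2-m)(R-1)<2+\frac{2-m}{m}=1+\frac2m,
$$

a contradiction. With $T=\tan(\xi/2)$ we have $2/m=1+T^2$, and so $1+B^2\le1+T^2(2+T^2)=(1+T^2)^2$. This is the third statement. ∎

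The conditional distribution of one angle given the others has the form considered in the next lemma.

**Lemma 2.** *Let $\theta\in\mathbb T$ have density proportional to $\exp(a\cos\theta+h\sin\theta)$, where $a>0$ and $h\in\mathbb R$. Then, for every continuously differentiable $\psi$ and every angle $\omega$,*

$$
\operatorname{Var}\psi(\sin\theta)\le\frac1a\,\mathbb E\,\psi'(\sin\theta)^2
\qquad\text{and}\qquad
\operatorname{Var}\sin(\theta-\omega)\le\frac1a\,\mathbb E\cos\theta .
$$

*Proof.* Write $(a,h)=r(\cos\alpha,\sin\alpha)$ with $|\alpha|<\pi/2$, so that $\xi=\theta-\alpha\sim\mathrm{VM}(0,r)$. The variables $\sin\xi$ and $\cos\xi$ are uncorrelated, with variances $A(r)/r$ and $A'(r)$. By (3), $A(r)/r$ is decreasing, so $A'(r)\le A(r)/r$. Since $\mathbb E\cos\theta=aA(r)/r$, the second inequality follows.

For the first inequality let $S=\sin\theta$ and $u(\theta)=\cos\alpha-B(\theta-\alpha)\sin\alpha$. Lemma 1 gives

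$$
\bigl(u\,e^{r\cos\xi}\bigr)'=-r(S-\mathbb ES)\,e^{r\cos\xi}.
$$

Integrating by parts on the circle we find, for continuously differentiable $\chi$,

$$
a\operatorname{Cov}\bigl(S,\chi(S)\bigr)=\mathbb E\bigl(\tau(\theta)\chi'(S)\bigr),\qquad \tau(\theta)=u(\theta)\cos\alpha\cos\theta . \tag{6}
$$

We show that $\mathbb E(\tau\mid S)\le1$. Fix $|\theta|<\pi/2$ and put $z=a\cos\theta$ and $\zeta=(\theta+\alpha)/2$. Given $S=\sin\theta$, the two possible angles $\theta$ and $\pi-\theta$ have probabilities proportional to $e^z$ and $e^{-z}$. We have

$$
\cos\alpha\cos\theta=\cos^2(\xi/2)-\sin^2\zeta,
$$

so the Cauchy–Schwarz inequality and the third statement of lemma 1 give

$$
\tau(\theta)\le\cos\alpha\cos\theta\,\sqrt{1+B(\xi)^2}\le1-\sin^2\zeta .
$$

At the other angle, the second statement of lemma 1 and the bound $2z\le e^z$ give

$$
\tau(\pi-\theta)\le\cos\alpha\cos\theta\,|B(\pi-2\zeta)|\le4z|\sin\zeta|\le1+4z^2\sin^2\zeta\le1+e^{2z}\sin^2\zeta .
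$$

Consequently $e^z\tau(\theta)+e^{-z}\tau(\pi-\theta)\le e^z+e^{-z}$, as required.

We finish with a standard argument (cf. Cacoullos, 1982). Choose $\chi$ with $\chi'=(\psi')^2$ and let $\tilde S$ be an independent copy of $S$. By the Cauchy–Schwarz inequality,

$$
\bigl(\psi(S)-\psi(\tilde S)\bigr)^2\le(S-\tilde S)\bigl(\chi(S)-\chi(\tilde S)\bigr).
$$

Taking expectations gives $\operatorname{Var}\psi(S)\le\operatorname{Cov}(S,\chi(S))$, and (6) completes the proof. ∎

**Lemma 3.** *Assume (2). Let $\theta\in\mathbb T^p$ have density proportional to $\exp(a^\top c+h^\top s+\frac12s^\top\Lambda s)$, where $h\in\mathbb R^p$ and $a_j\ge\kappa_j$ for all $j$. Let $w,t,\omega\in\mathbb R^p$, with $t_j=0$ whenever $a_j=\kappa_j$. Then*

$$
\operatorname{Var}\Bigl(w^\top s+\sum_jt_j\sin(\theta_j-\omega_j)\Bigr)
\le\sup_{z\in\mathbb R^p}\bigl(2w^\top z-z^\top Pz\bigr)+\sum_{j:\,t_j\ne0}\frac{t_j^2\,\mathbb E\cos\theta_j}{a_j-\kappa_j}.
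$$

*Proof.* By continuity in $a$ we can assume $a_j>\kappa_j$ for all $j$. Denote the supremum by $Q$ and put $Y_j=t_j\sin(\theta_j-\omega_j)$.

To avoid boundary terms at $s_j=\pm1$, we smooth the sines. For small $\varepsilon>0$, let $(\theta,X)\in\mathbb T^p\times\mathbb R^p$ have density proportional to

$$
\exp\Bigl(a^\top c-\frac{|x-s|^2}{2\varepsilon}+h^\top x+\frac12x^\top\Lambda x\Bigr).
$$

Write $\mathbb E_j$ and $\operatorname{Var}_j$ for conditioning on $(X_k)_{k\ne j}$. Since $\lambda_{jj}=0$, the quantity $H=h_j+(\Lambda X)_j$ is fixed under this conditioning. The angle $\theta_j$ then has the distribution of lemma 2 with parameters $(a_j,H)$, and $X_j-\sin\theta_j$ is an independent $N(\varepsilon H,\varepsilon)$ variable. Applying lemma 2 to one summand of $X_j$ and the Gaussian Poincaré inequality to the other, we get

$$
\operatorname{Var}_j\psi(X_j)\le(a_j^{-1}+\varepsilon)\,\mathbb E_j\psi'(X_j)^2 \tag{7}
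$$

for smooth $\psi$ with compact support. We take $\varepsilon$ so small that all $\delta_j=1-\kappa_j(a_j^{-1}+\varepsilon)$ are positive.

The vector $X$ has a smooth density $e^{-V}$ with $\partial_{jk}V=-\lambda_{jk}$ for $j\ne k$. Let $L_j=\partial_j^2-(\partial_jV)\partial_j$ and $L=\sum_jL_j$, and let $u\in C_c^\infty(\mathbb R^p)$. Integration by parts gives

$$
\mathbb E(L_ju\,L_ku)=\mathbb E\bigl((\partial_{jk}u)^2-\lambda_{jk}\,\partial_ju\,\partial_ku\bigr)\qquad(j\ne k)
$$

and $\mathbb E(\partial_ju)^2=-\mathbb E\bigl((u-\mathbb E_ju)L_ju\bigr)$. By (7) and the Cauchy–Schwarz inequality, the last identity implies $\mathbb E(\partial_ju)^2\le(a_j^{-1}+\varepsilon)\,\mathbb E(L_ju)^2$. Using $\Lambda=K-P$ we obtain

$$
\mathbb E(Lu)^2\ge\sum_j\delta_j\,\mathbb E(L_ju)^2+\mathbb E\bigl(\nabla u^\top P\,\nabla u\bigr). \tag{8}
$$

Given $X$, the angles are independent and the law of $\theta_j$ depends only on $X_j$. Thus $\eta_j=\mathbb E(Y_j\mid X)$ is a function of $X_j$. Since $\mathbb E_jL_ju=0$, the variable $F=w^\top X+\sum_j\eta_j$ satisfies

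$$
-\mathbb E(F\,Lu)=\mathbb E(w^\top\nabla u)-\sum_j\mathbb E\bigl((\eta_j-\mathbb E_j\eta_j)L_ju\bigr).
$$

Combining this with (8) and completing squares gives

$$
-2\,\mathbb E(F\,Lu)-\mathbb E(Lu)^2\le Q+\sum_j\delta_j^{-1}\,\mathbb E\operatorname{Var}_j\eta_j . \tag{9}
$$

The functions $Lu$ are dense among the centred functions in $L^2(e^{-V})$ (cf. Cordero-Erausquin et al., 2004). Indeed, a function $q$ orthogonal to all of them is smooth with $Lq=0$, by elliptic regularity. Then $\mathbb E|\nabla(\chi q)|^2=\mathbb E(q^2|\nabla\chi|^2)$ for all $\chi\in C_c^\infty$, and taking wider and wider cut-off functions $\chi$ shows that $q$ is constant.

The supremum over $u$ of the left-hand side of (9) is therefore $\operatorname{Var}F$. By conditional independence, the bound $\delta_j\le1$ and the second inequality of lemma 2,

$$
\begin{aligned}
\operatorname{Var}\Bigl(w^\top X+\sum_jY_j\Bigr)
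&=\operatorname{Var}F+\sum_j\mathbb E\operatorname{Var}(Y_j\mid X)\\
&\le Q+\sum_j\delta_j^{-1}\,\mathbb E\operatorname{Var}_jY_j
\;\le\; Q+\sum_j\frac{t_j^2\,\mathbb E\cos\theta_j}{a_j\delta_j}.
\end{aligned}
$$

Finally, substitute $x=s+\sqrt\varepsilon\,z$ and let $\varepsilon\downarrow0$. Since $a_j\delta_j\to a_j-\kappa_j$, the claim follows by dominated convergence. ∎

Now let $O\subseteq\{1,\dots,p\}$ be a non-empty set of observed coordinates. We call $(\Xi_i)_{i\in O}$ *von Mises noise* if, given a possibly random vector $\beta\in(0,\infty]^O$, the $\Xi_i$ are independent with $\Xi_i\sim\mathrm{VM}(0,\beta_i)$. The value $\beta_i=\infty$ means $\Xi_i=0$. Independent wrapped Cauchy errors are included, because

$$
\frac1{b-\cos\xi}=\int_0^\infty e^{-b\beta}e^{\beta\cos\xi}\,d\beta\qquad(b>1).
$$

For a set $U$ of indices, let $P^U$ be the Schur complement defined by $v^\top P^Uv=\inf\{x^\top Px: x_U=v\}$. Under (2) it is positive semi-definite.

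**Proposition 4.** *Let $\Theta\sim\mathrm{MVM}(0,\kappa,\Lambda)$ satisfy (2), and let $\Xi$ be von Mises noise, independent of $\Theta$. Then the density $g$ of $(\Theta_i+\Xi_i)_{i\in O}$ has exactly one mode, located at $0$. If $\beta$ is non-random, then*

$$
G(y)=\log g\bigl((\arcsin y_i)_{i\in O}\bigr)
$$

*is concave on $(-1,1)^O$.*

*Proof.* We first take $\beta$ to be non-random. Put $\beta_j=0$ and $\omega_j=0$ for $j\notin O$. Let $U=\{i:\beta_i=\infty\}$ and let $J$ be its complement in $\{1,\dots,p\}$. Then

$$
g(\omega)\propto\int_{\mathbb T^J}\exp\Bigl(f(\omega_U,\theta_J)+\sum_{j\in J}\beta_j\cos(\theta_j-\omega_j)\Bigr)d\theta_J . \tag{10}
$$

*Step 1: all modes lie in the cube $C=(-\pi/2,\pi/2)^O$.* Fix $i\in O$ and all coordinates of $\omega$ except $\omega_i$. If $i\in J$, perform the integration over $\theta_i$ in (10) first. In either case we see that $\omega_i\mapsto g(\omega)$ is a positive mixture, over a bounded range of $h$, of functions $\Psi_h(\kappa_i\cos\omega_i+h\sin\omega_i)$, where

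$$
\Psi_h(x)=e^x\quad(i\in U),\qquad
\Psi_h(x)=I_0\Bigl(\sqrt{\kappa_i^2+h^2+\beta_i^2+2\beta_ix}\Bigr)\quad(i\in J).
$$

The power series of $I_0(\sqrt z)$ has positive coefficients, so each $\Psi_h$ is convex with positive derivative on the relevant range. Moreover, $y\mapsto-\kappa_i\sqrt{1-y^2}+hy$ is strictly convex. Hence:

- On the half-circle $\cos\omega_i<0$, the density $g$ is a strictly convex function of $\sin\omega_i$.
- We have $\partial_ig<0$ at $\omega_i=\pi/2$, and $\partial_ig>0$ at $\omega_i=-\pi/2$.

No mode can therefore have $\cos\omega_i\le0$.

*Step 2: $G$ is concave.* For $\omega\in C$ write $y_i=\sin\omega_i$ and $b_i=\sqrt{1-y_i^2}$. By (10), up to an additive constant,

$$
G(y)=\sum_{i\in U}\kappa_ib_i+\tfrac12y_U^\top\Lambda_{UU}y_U
+\log\int_{\mathbb T^J}\exp\bigl(a^\top c_J+h^\top s_J+\tfrac12s_J^\top\Lambda_{JJ}s_J\bigr)d\theta_J,
$$

where $a_j=\kappa_j+\beta_jb_j$ and $h_j=\beta_jy_j+(\Lambda_{JU}y_U)_j$. The second derivative in a direction $v$, with $v_j=0$ for $j\notin O$, is

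$$
\begin{aligned}
\partial_v^2G={}&-\sum_{i\in U}\frac{\kappa_iv_i^2}{b_i^3}+v_U^\top\Lambda_{UU}v_U-\sum_{j\in J}\frac{\beta_jv_j^2}{b_j^3}\,\mathbb E\cos\theta_j\\
&+\operatorname{Var}\Bigl(v_U^\top\Lambda_{UJ}s_J+\sum_{j\in J}\frac{\beta_jv_j}{b_j}\sin(\theta_j-\omega_j)\Bigr),
\end{aligned}
$$

where the moments refer to the normalised integrand.

We apply lemma 3 on $\mathbb T^J$ with $w=\Lambda_{JU}v_U=-P_{JU}v_U$ and $t_j=\beta_jv_j/b_j$. For $t_j\neq0$ we have $t_j^2/(a_j-\kappa_j)=\beta_jv_j^2/b_j^3$, so the terms containing $\mathbb E\cos\theta_j$ cancel. The supremum in the lemma equals $v_U^\top(P_{UU}-P^U)v_U$. This leaves

$$
\partial_v^2G\le-\sum_{i\in U}\kappa_iv_i^2\bigl(b_i^{-3}-1\bigr)-v_U^\top P^Uv_U\le0 . \tag{11}
$$

*Step 3: the mode is unique.* The function $G$ is even and concave, so it is non-increasing along every ray from $0$. By step 1, $g$ has a global maximum at $0$. If $G$ were constant on a segment of a ray then, being real-analytic, it would equal $G(0)$ along the whole ray. This would give a global maximum of $g$ on the boundary of $C$, contradicting step 1. Thus $g(\arcsin y)$ decreases strictly along every ray, and $0$ is the only mode.

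For random $\beta$, the density $g$ is an average of the densities just considered. These are convolutions of one smooth density with probability measures, so their derivatives are uniformly bounded. The two properties listed in step 1 and the strict decrease along rays are preserved by averaging. Hence $0$ is again the only mode. ∎

In particular, a kernel density estimator with a product von Mises or wrapped Cauchy kernel has a unimodal expectation, for every set of coordinates and all bandwidths. Without smoothing, the proof also describes the shape of the marginals.

**Corollary 5.** *The distribution $\mathrm{MVM}(0,\kappa,\Lambda)$ is unimodal if and only if (2) holds. In this case every marginal is unimodal, and the marginal density of $(\Theta_i)_{i\in O}$ has the form*

$$
g(\theta_O)=g(0)\exp\Bigl(-\tfrac12s_O^\top P^Os_O-\tfrac12\sum_{i\in O}\kappa_i(1-c_i)^2-W(s_O)\Bigr),
$$

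*where $W\colon[-1,1]^O\to[0,\infty)$ is even and convex with $W(0)=0$.*

*Proof.* Necessity of (2) was shown above. Sufficiency and the unimodality of the marginals follow from proposition 4 with $\Xi=0$.

By (10), $\log g-\kappa_O^\top c_O$ is a smooth, even function of $s_O$. Since $c_i+\frac12s_i^2=1-\frac12(1-c_i)^2$, the displayed formula defines a smooth, even function $W$ with $W(0)=0$. Inequality (11) with $U=O$ says that $W$ is convex, and so $W\ge0$. ∎

We do not know whether proposition 4 extends to all independent, symmetric, unimodal errors. It does not extend to correlated errors, even within the von Mises family.

**Example 1** (a multimodal convolution). Let $p=4$, $\kappa_i=\delta>0$ and $\lambda_{ij}=-\delta$ for $i\ne j$. All entries of $P$ equal $\delta$, so the distribution is unimodal. Relative to the uniform distribution, its density is

$$
\varphi=1+\delta\Bigl(\sum_ic_i-\sum_{i<j}s_is_j\Bigr)+\mathcal O(\delta^2),
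$$

where the remainder has mean zero. Consequently, in the $C^2$ norm,

$$
\varphi*\varphi=1+\delta^2\Bigl(\frac12\sum_ic_i+\frac14\sum_{i<j}c_ic_j\Bigr)+\mathcal O(\delta^3).
$$

The last bracket has critical points at $0$ and $(\pi,\pi,\pi,\pi)$, with Hessians $-\frac54I$ and $-\frac14I$. For small $\delta$, the sum of two independent copies of $\Theta$ therefore has at least two modes.

## 3 Low Concentration

In this section we consider concentrations which are too small for (2) to hold. If all $\kappa_i$ are positive, we write $\varrho$ for the largest eigenvalue of $K^{-1/2}\Lambda K^{-1/2}$. By corollary 5, the unimodal range is $\varrho\le1$.

We begin with two examples. The first uses the matrix for which Mardia and Voss (2014) observed their artefacts.

**Example 2** ($p=3$, two modes projecting to three). Let $\kappa=(3,0,0)$ and

$$
\Lambda=n\begin{pmatrix}0&-1&1\\-1&0&1\\1&1&0\end{pmatrix},
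$$

so that $f=3c_1+n\bigl((s_2+s_1)(s_3-s_1)+s_1^2\bigr)$. At a mode we have $c_1>0$, and thus $|s_1|<1$. For such $s_1$, the only local maxima of $(s_2+s_1)(s_3-s_1)$ on the square $[-1,1]^2$ are $s_2=s_3=\pm1$. There $f=3c_1+n$, which forces $\theta_1=0$. Hence there are exactly two modes, namely $\pm(0,\pi/2,\pi/2)$.

For fixed $|\theta_1|<\pi/2$, the two maxima in $(\theta_2,\theta_3)$ have Hessian determinant $n^2(1-s_1^2)$. By Laplace's method, the density $g$ of $\Theta_1$ satisfies

$$
\frac{g(\theta_1)}{g(0)}\longrightarrow\frac{e^{3(c_1-1)}}{c_1}\qquad(n\to\infty).
$$

The limit is less than $1$ for $c_1=1/3$ and greater than $1$ for $c_1=1/30$. Also, $g$ is even and $g(\pi)=e^{-6}g(0)$. For large $n$, the density $g$ therefore has at least three modes, although both joint modes have $\theta_1=0$.

**Example 3** ($\varrho$ close to $1$, exponentially many modes of one angle). Fix $m\in\mathbb N$ and $\gamma>1$. Choose $\gamma_0\in(1,\gamma)$ and put $\sigma=\sqrt{1-\gamma_0^{-2}}$. We use the $2m+1$ angles $\theta_0$ and $\theta_j,\theta_j'$ for $j=1,\dots,m$. With $x_j=2^j\sin(\theta_j)/\sigma$, let

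$$
f=k^2\cos\theta_0+k\sin\theta_0\sum_jx_j-\sum_{i<j}x_ix_j
+n\sum_j\bigl(\cos\theta_j+\cos\theta_j'+\gamma_0\sin\theta_j\sin\theta_j'\bigr).
$$

This is of the form (1). Using $ss'\le(s^2+s'^2)/2$, we see that each bracket in the last sum has exactly two global maxima. They have positive cosines and $\sin\theta_j=\sin\theta_j'=\pm\sigma$, and they are exchanged by a change of sign.

Let $n\to\infty$ with $k$ fixed. Then $\varrho\to\gamma_0$, and the density of $\Theta_0$ converges pointwise to a multiple of

$$
g_k(\theta_0)=\sum_{x\in\mathcal X}\exp\bigl(k^2(\cos\theta_0-1)+kx\sin\theta_0-x^2/2\bigr),
\qquad\mathcal X=\Bigl\{\sum_{j=1}^m\pm2^j\Bigr\}.
$$

The set $\mathcal X$ consists of $2^m$ points with spacing $4$. As $k\to\infty$ we have

$$
g_k(t/k)\longrightarrow\sum_{x\in\mathcal X}e^{-(t-x)^2/2}.
$$

This limit is at least $1$ for $t\in\mathcal X$ and less than $1/2$ for $t\in\mathcal X\pm2$. Choosing first $k$ and then $n$ large, we obtain a distribution with $\varrho\le\gamma$ for which the density $g$ of $\Theta_0$ satisfies

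$$
g(x/k)>g\bigl((x\pm2)/k\bigr)\qquad\text{for all }x\in\mathcal X. \tag{12}
$$

Thus $g$ has at least $2^m$ modes.

We now show that any such marginal can be reproduced by a distribution with only two modes. The idea is to add many nearly uniform angles. They have almost no effect when integrated out, but they add a quadratic form in $s$ when maximised out. The next lemma supplies a suitable form.

**Lemma 6.** *Let $\kappa_1,\dots,\kappa_p>0$ and $\gamma>1$, and put*

$$
M=\gamma K+(\gamma^6-\gamma)\frac{\kappa\kappa^\top}{\sum_i\kappa_i},\qquad F(\theta)=\kappa^\top c+\tfrac12s^\top Ms .
$$

*Then every function sufficiently close to $F$ in $C^2(\mathbb T^p)$ has exactly two local maxima.*

*Proof.* Consider a critical point of $F$ with negative semi-definite Hessian. The equations $\kappa_is_i=c_i(Ms)_i$ imply $c_i\ne0$ and $\partial_{ii}F=-\kappa_i/c_i+c_i^2M_{ii}$. Hence all $c_i$ are positive, and we can use $s$ as a coordinate. The critical point equations become

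$$
s_i\bigl(1/c_i-\gamma\bigr)=(\gamma^6-\gamma)\,\bar s,\qquad \bar s=\frac{\sum_k\kappa_ks_k}{\sum_k\kappa_k}, \tag{13}
$$

and the Hessian with respect to $s$ is $M-\operatorname{diag}(\kappa_i/c_i^3)$.

Let $j$ be an index with maximal $|s_j|$. Testing the Hessian on the vector $(1,\dots,1)$ gives $1/c_j\ge\gamma^2$. In particular $s_j\ne0$, and by symmetry we may assume $s_j>0$. The common value in (13) is then greater than $s_j(\gamma-1)$. For an index with $s_i\le0$, the left-hand side of (13) would be at most $|s_i|(\gamma-1)\le s_j(\gamma-1)$. So all $s_i$ are positive.

On $(0,1)$, the function $s\mapsto s\bigl((1-s^2)^{-1/2}-\gamma\bigr)$ is strictly increasing where it is positive. Thus all $s_i$ are equal, and (13) gives $c_i=\gamma^{-6}$. This point and its negative are indeed critical points. Since $M\preceq\gamma^6K$ by the Cauchy–Schwarz inequality, their Hessian $M-\gamma^{18}K$ is negative definite.

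If $F_n\to F$ in $C^2$, local maxima of $F_n$ can accumulate only at critical points of $F$ with negative semi-definite Hessian, that is, at these two points. Near each of them, $F_n$ is eventually strictly concave and has exactly one local maximum. ∎

**Proposition 7.** *Let $\varphi$ be an $\mathrm{MVM}(0,\kappa,\Lambda)$ density on $\mathbb T^p$ with all $\kappa_i>0$ and $\varrho\le\gamma$, where $\gamma>1$. Then $\varphi$ is a uniform limit of marginal densities of multivariate von Mises distributions, each of which has positive concentrations, exactly two modes and $\varrho\le\gamma^6$.*

*Proof.* With $M$ from lemma 6 we have $M\succeq\gamma K\succeq\Lambda$, so we can write $M-\Lambda=\sum_{k=1}^pd_kd_k^\top$. For $n\in\mathbb N$ we introduce further angles $\omega_{kl}$ and consider the exponent

$$
f_n(\theta,\omega)=f(\theta)+\sum_{k=1}^p\sum_{l=1}^{n^3}\Bigl(\frac1n\cos\omega_{kl}+\frac{d_k^\top s}{n^2}\sin\omega_{kl}\Bigr),
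$$

which is again of the form (1). The quadratic form of its interaction matrix satisfies

$$
v^\top\Lambda v+2\sum_{k,l}\frac{d_k^\top v}{n^2}z_{kl}
\le v^\top Mv+\frac1n\sum_{k,l}z_{kl}^2
\le\gamma^6\Bigl(v^\top Kv+\frac1n\sum_{k,l}z_{kl}^2\Bigr).
$$

Hence the new distribution has $\varrho\le\gamma^6$.

A symmetric random variable $S\in[-1,1]$ satisfies $1\le\mathbb Ee^{tS}\le e^{t^2/2}$. Integrating out the new angles therefore multiplies $e^{f(\theta)}$, up to a constant, by a factor between $1$ and $\exp\bigl(\sum_k(d_k^\top s)^2/(2n)\bigr)$. So the marginal density of $\theta$ converges uniformly to $\varphi$.

For fixed $\theta$, the function $f_n(\theta,\cdot)$ has a unique local maximum, which depends continuously on $\theta$. The modes of the new distribution thus correspond one-to-one to the local maxima of

$$
\max_\omega f_n(\theta,\omega)-pn^2=f(\theta)+\sum_{k=1}^pn^2\Bigl(\sqrt{1+(d_k^\top s)^2/n^2}-1\Bigr).
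$$

This function converges in $C^2$ to $f+\frac12s^\top(M-\Lambda)s=F$. By lemma 6, there are exactly two modes for all large $n$. ∎

**Corollary 8.** *For every $\varepsilon>0$ and $N\in\mathbb N$ there is a multivariate von Mises distribution with $\varrho\le1+\varepsilon$ and exactly two modes, one of whose univariate marginals has at least $N$ modes.*

*Proof.* Apply proposition 7 to example 3, with $\gamma=(1+\varepsilon)^{1/6}$ and $2^m\ge N$. The finitely many strict inequalities (12) persist under sufficiently close uniform approximation. ∎

## 4 Positive Dependence

In this section we give a condition on the signs of the $\lambda_{ij}$ under which a single angle has at most two modes, however strong the dependence. We call $\Lambda$ *balanced* if there are signs $e_i\in\{-1,1\}$ with $e_ie_j\lambda_{ij}\ge0$ for all $i,j$. This covers all matrices with non-negative entries and all models whose interaction graph is a tree.

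We use the following form of the Lee–Yang theorem (Newman, 1974; see also Lieb and Sokal, 1981). Let $\nu_1,\dots,\nu_n$ be symmetric probability measures on $\mathbb R$ with compact support, whose Laplace transforms have only purely imaginary zeros. If $J_{jk}\ge0$ for all $j<k$, then

$$
\int\exp\Bigl(\sum_jz_jx_j+\sum_{j<k}J_{jk}x_jx_k\Bigr)\prod_j\nu_j(dx_j)\ne0
$$

whenever all $z_j$ have positive real part.

**Proposition 9.** *Let $\Theta\sim\mathrm{MVM}(0,\kappa,\Lambda)$, where $\Lambda$ is balanced and $\kappa_1>0$, and put*

$$
\sigma^2=\operatorname{Var}\Bigl(\sum_{j\ge2}\lambda_{1j}\sin\Theta_j\Bigm|\Theta_1=0\Bigr).
$$

*If $\sigma^2\le\kappa_1$, the density of $\Theta_1$ is unimodal. Otherwise it has exactly two modes, located at $\pm\theta^*$ for some $\theta^*\in(0,\pi/2)$.*

*Proof.* After replacing $\Theta_i$ by $e_i\Theta_i$ we can assume that all $\lambda_{ij}$ are non-negative. The density of $\Theta_1$ is $g(\theta)\propto e^{\kappa_1\cos\theta}H(\sin\theta)$, where

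$$
H(z)=\mathbb E\Bigl(\exp\Bigl(z\sum_{j\ge2}\lambda_{1j}\sin\Theta_j\Bigr)\Bigm|\Theta_1=0\Bigr).
$$

The sine of a $\mathrm{VM}(0,\kappa_j)$ angle has Laplace transform $I_0\bigl(\sqrt{\kappa_j^2+z^2}\bigr)/I_0(\kappa_j)$, whose zeros are purely imaginary by (3). The Lee–Yang theorem therefore shows that $H$ has no zeros with positive real part. If some $\lambda_{1j}$ vanish, this follows by approximation and Hurwitz's theorem.

The function $H$ is even and entire of exponential type, with $H(0)=1$. Hadamard's factorisation theorem gives

$$
H(z)=\prod_k\bigl(1+z^2/r_k^2\bigr),\qquad \sum_k\frac2{r_k^2}=H''(0)=\sigma^2,
$$

with $r_k>0$. Consequently

$$
(\log g)'(\theta)=\sin\theta\,\Bigl(\cos\theta\sum_k\frac{2}{r_k^2+\sin^2\theta}-\kappa_1\Bigr).
$$

If the product is empty, $g$ is a von Mises density and we are done. Otherwise the bracket decreases strictly from $\sigma^2-\kappa_1$ to $-\kappa_1$ on $[0,\pi/2]$, and it is negative on $[\pi/2,\pi]$. Since $g$ is even, both claims follow. ∎

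For $p=2$ every $\Lambda$ is balanced and $\sigma^2=\lambda_{12}^2A(\kappa_2)/\kappa_2$, so proposition 9 reduces to the criterion of Singh et al. (2002). Example 2 shows that the sign condition cannot be dropped for $p=3$.
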